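\documentclass[a4paper]{amsart}
\usepackage{times}
\usepackage{amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\SetS}{\mathcal{S}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Generalized min-sum set cover reduces to its two extreme cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study generalized min-sum set cover in any scheduling environment in which schedules can be concatenated. A group of jobs is satisfied once a given number, or a given total value, of its jobs is complete. Suppose that the weighted problem has an $\alpha$-approximation algorithm when every group needs one of its jobs, and a $\beta$-approximation algorithm when every group needs all of them. Using these as black boxes, we obtain a randomized $O(\alpha\beta^3\log(2\alpha)\log^2(2\beta))$-approximation algorithm for arbitrary requirements. Hence, in every such environment, the general problem has a randomized constant-factor approximation if and only if both extreme cases do. The reduction uses no relaxation. As an application we obtain a constant factor on unrelated machines with release dates.
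\end{abstract}

\maketitle

\section{Introduction}

An instance of the generalized min-sum set cover problem consists of a set $U$ of $n$ jobs and a family $\SetS$ of groups $S\subseteq U$, each with a weight $w_S>0$ and a requirement $K(S)$. The jobs have unit length and run on one machine. Group $S$ is satisfied at the first time $C_S$ at which $K(S)$ of its jobs are complete, and we wish to minimize $\sum_S w_SC_S$. The problem is due to Azar, Gamzu, and Yin \cite{AGY}. Its two extreme cases are min-sum set cover \cite{FLT}, where $K(S)=1$, and min-latency set cover \cite{HL}, where $K(S)=|S|$. We call them the \emph{OR problem} and the \emph{AND problem}.

Constant factors for both extremes were known before the general problem was posed, but the first guarantee for the latter was logarithmic \cite{AGY}. Bansal, Gupta, and Krishnaswamy \cite{BGK} obtained the factor $485$, and Skutella and Williamson \cite{SW} lowered it to $28$. After further improvements \cite{ISZ,BBFT,BZ}, Sheng, Xu, and Zhang \cite{SXZ} reached $4$, which is optimal unless $\mathrm{P}=\mathrm{NP}$ \cite{FLT}. Much less is known away from a single machine. Correa, Skutella, and Verschae \cite{CSV} give a constant factor for the AND problem on unrelated machines, and Szyfelbein \cite{Sz} studies the OR problem on parallel machines. Im, Nagarajan, and van der Zwaan \cite{INZ} treat jobs located in a metric space. Their greedy scheme needs only a subroutine for submodular maximization, but it loses a factor logarithmic in the largest requirement. They avoid this loss by a separate linear program designed for tree metrics.

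We show that the two extreme cases determine whether a constant factor is possible, in a very general setting. An \emph{environment} specifies a set of schedules $\sigma$, each of which gives every job $e$ a positive integer completion time $C_e(\sigma)$. We assume that some schedule can be found, and that completion times can be evaluated, in polynomial time. Our only structural assumption is the following.

\medskip
\noindent\textbf{Concatenation.} Given schedules $\sigma_1,\dots,\sigma_k$ and integers $t_1,\dots,t_k\ge0$, we can compute in polynomial time a schedule in which, for each $i$, every job $e$ with $C_e(\sigma_i)\le t_i$ is complete by time $2(t_1+\dots+t_{i-1})+C_e(\sigma_i)$.
\medskip

This holds for the usual machine and shop models, also with release dates and precedence constraints: cut off each $\sigma_i$ at time $t_i$, run the pieces one after another, skip repeated jobs, and append the remaining jobs. The factor $2$ allows a server in a metric space to return to its starting point. We also allow more general requirements. Group $S$ gives each job a nonnegative integer value $v_{S,e}$, encoded in binary, and a set $B$ of jobs satisfies $S$ if $v_S(B):=\sum_{e\in B}v_{S,e}\ge K(S)$. Here $K(S)$ is an integer with $1\le K(S)\le v_S(U)$.

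Our main result, Theorem~\ref{thm:main}, takes an $\alpha$-approximation algorithm for the OR problem and a $\beta$-approximation algorithm for the AND problem, both for arbitrary weighted groups in the given environment. It turns them into a randomized algorithm for the general problem with guarantee $O(\alpha\beta^3\log(2\alpha)\log^2(2\beta))$. The loss does not depend on the number of jobs, the number of groups, the values, or the requirements. With an additional factor $p$, the same schedule has this guarantee for the $\ell_p$ norm of the times $C_S$, for every $p\ge1$. If the two extremes come with suitable budgeted routines, the loss is only a constant factor (Theorem~\ref{thm:routines}). In Section~\ref{sec:appl} we use this to obtain a constant factor on unrelated machines with release dates. To our knowledge it is the first one for general requirements. Our constants are large, and we have not tried to optimize them.

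The OR algorithm alone would not suffice. If each time step completes one set of jobs from a given family, then the OR problem is min-sum set cover, while the AND problem with one group is set cover. Nor does the theorem extend to submodular requirements, which contain set cover already on one machine \cite{AG}. Linear growth in $p$ is unavoidable even for min-sum set cover unless $\mathrm{P}=\mathrm{NP}$ \cite{BBFT}.

To explain the proof, we recall how Bansal et al.\ and Skutella and Williamson deal with a requirement. If their linear program completes job $e$ to extent $x_e$ and satisfies $S$ to extent $y_S$ by some time, then it enforces the knapsack cover inequalities
\[
\sum_{e\in S\setminus A}x_e\ \ge\ (K(S)-|A|)\,y_S\qquad\text{for all }A\subseteq S.
\]
The solution is scaled up and rounded independently. The analysis takes for $A$ the jobs that have become certain, and applies a Chernoff bound to the others. Thus $A$ plays the role of an AND requirement, and $S\setminus A$ is handled much like an OR requirement. Similar splits are used for covering Steiner trees \cite{GS,INZ}, for partial set cover \cite{IV}, and for ranking with correlated contents \cite{LZ}. All these arguments rest on a relaxation in which the jobs of large fractional value can be completed cheaply. In our setting there need not be such a relaxation.

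We replace the fractional solution by a probability distribution on short schedules, built from the OR algorithm by multiplicative updates (see \cite{AHK} for the general method). Call a job heavy if this distribution completes it with at least a certain constant probability. For most groups, the heavy jobs together with a few samples gain at least twice as much value as they lose, compared with any fixed short schedule. This is related to the stable lotteries of Cheng et al.\ \cite{CJMW}, and to a comparison that Ghuge, Gupta, and Nagarajan \cite{GGN} prove for one knapsack requirement with additive costs. We may be unable to afford all heavy jobs. However, each of these groups now has a known surplus, and the comparison schedule misses heavy jobs worth at most twice that surplus. By applying the AND algorithm to random subsets of the heavy jobs, we miss only a bounded multiple of the surplus for a constant share of the groups. Further samples then shrink the missing value geometrically, because all missing jobs are heavy.

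\section{The Algorithm and Analysis}

We scale the weights to sum to $1$ and let $V:=\max_S v_S(U)$. For an integer $s\ge1$, an \emph{$s$-prefix} is the set of jobs that some schedule completes by time $s$. A \emph{batch} is a union of prefixes, stored together with their schedules and times. Its \emph{length} is the sum of these times. The union of batches is again a batch, and lengths add. By concatenation, batches of lengths $\ell_1,\ell_2,\dots$ yield a schedule that completes the $j$th batch by time $2(\ell_1+\dots+\ell_j)$.

The algorithm finds its batches through two routines. Each receives an integer $s$ and a polynomial-time sampler for a random set $T\subseteq U$. Below, $a,b\ge1$ and $0<\eta\le1/8$.
\begin{itemize}
\item A \emph{hitting routine} with stretch $a$ and error $\eps$ returns a batch $B$ of length at most $as$ such that
\[
\Pr[B\cap T\ne\emptyset]\ge\Pr[P\cap T\ne\emptyset]-\eps\quad\text{for every $s$-prefix }P.
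\]
\item A \emph{containing routine} with stretch $b$ and tolerance $\eta$ returns a batch $B$ of length at most $bs$. If some $s$-prefix $P$ has $\Pr[T\subseteq P]\ge1-\eta$, then $\Pr[T\subseteq B]\ge1/5$.
\end{itemize}
Routines and approximation algorithms may be randomized. They must then succeed \emph{with high probability}, meaning that the failure probability can be made $2^{-\kappa}$ in time polynomial in $\kappa$. A guarantee in expectation takes this form, at the cost of a factor $2$, if we keep the best of several runs. We make polynomially many calls, and analyze the run in which every incorrect answer is replaced by a correct one. With high probability this is the actual run.

We first obtain the two routines from min-sum algorithms. The obstacle is that a few expensive sets may dominate the min-sum objective. We remove them by the filtering technique of robust statistics \cite{DKKLMS}. Say that $B$ \emph{serves} $T$ if $B\cap T\neq\emptyset$ in the OR case, and if $T\subseteq B$ in the AND case. We take all approximation factors to be integers.

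\begin{lemma}\label{lem:filter}
Suppose that the OR problem or the AND problem has a $\rho$-approximation algorithm. Given $s$ and $T$, we can find, in time polynomial in the input size and $\rho$, a batch $B$ of length at most $8\rho s$ that has the following property with high probability. If some $s$-prefix $P$ serves $T$ with probability at least $1-1/(8\rho)$, then $B$ serves $T$ with probability at least $1/5$.
\end{lemma}

\begin{proof}
Draw samples $T_1,\dots,T_k$ and give each the weight $u_j:=1/k$. By Hoeffding's inequality and a union bound, polynomially many samples ensure that, for all $2^n$ sets of jobs, the weight served is within $1/(20\rho)$ of the probability of serving $T$. Call a sample \emph{bad} if $P$ does not serve it. The bad samples weigh at most $1/(4\rho)$. In the OR case empty samples are bad, and we set their weights to zero at once. In the AND case they have completion time zero in every schedule.

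Run the approximation algorithm with the nonempty samples of positive weight as groups. Let $\sigma$ be its schedule, let $C_j$ be the time at which it serves $T_j$, and let $W:=\sum_j u_j$. If $\sum_j u_jC_j\le4\rho sW$, return the $8\rho s$-prefix of $\sigma$, which serves weight at least $W/2$. Otherwise multiply each positive $u_j$ by $1-C_j/C_{\max}$, where the maximum is over samples of positive weight, and repeat. Every repetition makes another weight zero. If no weight is left, return the empty batch.

Consider a repetition in which the weights are reduced. Concatenating the schedule of $P$, cut off at $s$, with all of $\sigma$ shows that
\[
\sum_j u_jC_j\le\rho\Bigl(2sW+\sum_{j\text{ bad}}u_jC_j\Bigr)\le\frac12\sum_j u_jC_j+\rho\sum_{j\text{ bad}}u_jC_j .
\]
So at least a $1/(2\rho)$ fraction of the weight removed is bad. In total we therefore remove weight at most $2\rho/(4\rho)=1/2$. The returned batch serves original weight at least $1/4$, and hence serves $T$ with probability at least $1/4-1/20=1/5$.
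\end{proof}

In the AND case, this is a containing routine with stretch $8\beta$ and tolerance $1/(8\beta)$. In the OR case we can amplify it.

\begin{lemma}\label{lem:hit}
An $\alpha$-approximation algorithm for the OR problem gives, for $0<\eps\le1/2$, a hitting routine with error $\eps$ and stretch $O(\alpha\log(2\alpha)\log(1/\eps))$. It runs in time polynomial in the input size, $\alpha$, and $1/\eps$.
\end{lemma}

\begin{proof}
Let $\pi(B):=\Pr[B\cap T\neq\emptyset]$, and let $P$ be an $s$-prefix that maximizes $\pi$. Start with $B=\emptyset$ and run phases $q=1/2,1/4,\dots$, ending with the first $q\le\eps$. In phase $q$, put $k:=\lceil\ln(8\alpha)/q\rceil$ and repeat the following step $\lceil5kq\rceil=O(\log(2\alpha))$ times. Define $T'$ by drawing $k$ independent copies of $T$ and taking the union of those that are disjoint from $B$. Apply Lemma~\ref{lem:filter} to $T'$, and add the resulting batch $B'$ to $B$.

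We claim that $\pi(B)\ge\pi(P)-q$ after phase $q$. By induction, $\pi(B)\ge\pi(P)-2q$ at its start. As long as $\pi(B)<\pi(P)-q$, a copy of $T$ meets $P$ and avoids $B$ with probability at least $q$. Hence $P$ meets $T'$ with probability at least $1-(1-q)^k\ge1-1/(8\alpha)$, and so $B'$ meets $T'$ with probability at least $1/5$. A union bound over the copies gives $\pi(B\cup B')-\pi(B)\ge1/(5k)$. The claim follows, and each step adds length at most $8\alpha s$.
\end{proof}

We now construct the distribution that replaces the linear program. Let $\eps\le1/100$ be the reciprocal of an integer, fix a hitting routine with stretch $a$ and error $\eps$, and set
\[
\delta:=\frac{\eps}{200},\qquad \xi:=\frac{\eps\delta}{20},\qquad N:=\Bigl\lceil\frac2\delta\log_2\frac{4V}{\eps}\Bigr\rceil .
\]

\medskip
\noindent\textbf{Algorithm:} The input is $s$. Each job has a discount, initially $\theta_e^1:=1$, and each group has a scale, initially $\lambda_S^1:=\eps/(2V)$. Round $i=1,\dots,N$ has three steps.
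\begin{enumerate}
\item Define a random set $T^i$ by choosing a group $S$ with probability $w_S$, and then including each job $e$ independently with probability $\min\{1,\lambda_S^i\theta_e^iv_{S,e}\}$. Let $B_i$ be the answer of the hitting routine for $s$ and $T^i$.
\item For each $S$, let $h_S^i$ be $\min\{1,\lambda_S^i\sum_{e\in B_i}\theta_e^iv_{S,e}\}$, rounded down to a multiple of $\eps$.
\item For all groups and jobs, set
\begin{align*}
\lambda_S^{i+1}&:=(1+\eps)\bigl(1-\tfrac12h_S^i\bigr)\lambda_S^i,\\
\theta_e^{i+1}&:=\min\bigl\{1,\ (1+\delta)\bigl(1-\tfrac12\one[e\in B_i]\bigr)\theta_e^i\bigr\}.
\end{align*}
\end{enumerate}
The rounding in the second step keeps all numbers of polynomial size. A job is \emph{heavy} if it lies in at least $\xi N$ of the batches $B_1,\dots,B_N$, and $A$ denotes the set of heavy jobs. A \emph{random batch} is $B_i$ for a uniformly random $i\in\{1,\dots,N\}$.

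\begin{lemma}\label{lem:updates}
The following statements hold.
\begin{enumerate}
\item[(a)] Every group $S$ has $\sum_i h_S^i\le2\eps N$.
\item[(b)] Every job $e$ has $\sum_{i:\,e\in B_i}\theta_e^i\le3\delta N$.
\item[(c)] Every job $e\notin A$ has $\theta_e^i<1$ in at most $\eps N/20$ rounds.
\end{enumerate}
\end{lemma}

\begin{proof}
A scale can decrease only when $h_S^i\ge\eps$. This requires $\lambda_S^i\ge\eps/V$, and the scale then loses at most half its value. Hence $1\le\lambda_S^{N+1}/\lambda_S^1\le\exp(\eps N-\frac12\sum_ih_S^i)$, which gives (a).

For (b), sum the inequalities $\theta_e^{i+1}\le\theta_e^i-\frac12\theta_e^i\one[e\in B_i]+\delta$. This bounds the sum in question by $2+2\delta N\le3\delta N$.

For (c), if $\theta_e^{i+1}<1$, then $\log_2\theta_e^{i+1}-\log_2\theta_e^i\ge\delta-\one[e\in B_i]$, because $1+\delta\ge2^\delta$. Otherwise this difference is nonnegative. The differences have a nonpositive sum, so the first case occurs at most $\xi N/\delta=\eps N/20$ times.
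\end{proof}

The next lemma is the main step. It says that the value a prefix obtains from jobs that are not heavy can be recovered twice over from jobs outside that prefix.

\begin{lemma}\label{lem:main}
Let $R$ be the union of $\eps^{-2}$ independent random batches. For every $s$-prefix $P$,
\[
\sum_Sw_S\Pr\bigl[v_S(R\setminus P)<2\,v_S(P\setminus A)\bigr]\le550\,\eps .
\]
\end{lemma}

\begin{proof}
Let $Z_S^i:=\lambda_S^i\sum_{e\in P}\theta_e^iv_{S,e}$. Given that $S$ is chosen in round $i$, the set $T^i$ meets $B_i$ with probability at most $h_S^i+\eps$. It meets $P$ with probability at least $1-\exp(-Z_S^i)$. The guarantee of the hitting routine and Lemma~\ref{lem:updates}(a) therefore give
\[
\frac12\sum_Sw_S\,\bigl|\{i\le N:Z_S^i>1\}\bigr|\le\sum_i\Bigl(\sum_Sw_Sh_S^i+2\eps\Bigr)\le4\eps N .
\]
Thus, apart from groups of total weight at most $400\eps$, every group has $Z_S^i>1$ in at most $N/50$ rounds. Fix such a group and drop the index $S$. It remains to show that its probability in the lemma is at most $150\eps$. Let $g:=v(P\setminus A)$. The probability is zero if $g=0$, so assume $g\ge1$. Put
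\[
Y^i:=\sum_{e\in P}\theta_e^iv_e,\qquad I^i:=\sum_{e\in B_i\cap P}\theta_e^iv_e,\qquad G^i:=\sum_{e\in B_i\setminus P}\theta_e^iv_e .
\]
Then $Z^i=\lambda^iY^i$ and $h^i\le\min\{1,\lambda^i(I^i+G^i)\}$. We derive four estimates.

First, if $Y^i<g/2$, then jobs of $P\setminus A$ with total value more than $g/2$ have $\theta_e^i<1$. By Lemma~\ref{lem:updates}(c),
\begin{equation}\label{eq:one}
\bigl|\{i\le N:Y^i<g/2\}\bigr|\le\eps N/10 .
\end{equation}

Second, by \eqref{eq:one} and the choice of the group, there is a round $j\ge3N/4+1$ with $Z^j\le1$ and $Y^j\ge g/2$. In this round $\lambda^j\le2$. Using $1+\eps\ge2^\eps$, and $1-h/2\ge2^{-h}$ for $h\in[0,1]$, we get
\[
\log_2\frac{4V}{\eps}\ge\log_2\frac{\lambda^j}{\lambda^1}\ge\frac34\eps N-\sum_ih^i .
\]
By the choice of $N$, this implies
\begin{equation}\label{eq:two}
\sum_ih^i\ge\eps N/2 .
\end{equation}

Third, let $\Psi^i:=\ln\max\{1,Z^i\}$, so that $\Psi^1=0$. We claim that
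\[
\Psi^{i+1}-\Psi^i\le2\eps\,\one[Z^{i+1}>1]-\tfrac12h^i\,\one[Z^i>2].
\]
If $Z^{i+1}>1$, this follows from $Z^{i+1}\le\exp(2\eps-h^i/2)Z^i$. Otherwise the left side is $-\Psi^i$, and $\Psi^i\ge\ln2>h^i/2$ whenever $Z^i>2$. The first indicator equals $1$ at most $N/50+1\le N/40$ times. Summing over all rounds gives
\begin{equation}\label{eq:three}
\sum_{i:\,Z^i>2}h^i\le\eps N/10 .
\end{equation}

Fourth, the update of the discounts gives
\[
Y^{i+1}+g\le(1+\delta)\bigl(Y^i+g-\tfrac12I^i\bigr)\le(Y^i+g)\exp\Bigl(\delta-\frac{I^i}{2(Y^i+g)}\Bigr).
\]
Since $Y^i+g$ always lies in $[1,2V]$, it follows that
\begin{equation}\label{eq:four}
\sum_i\frac{I^i}{Y^i+g}\le2\delta N+2\ln(2V)\le3\delta N .
\end{equation}

Call a round \emph{regular} if $Z^i\le2$ and $Y^i\ge g/2$. In a regular round, $\lambda^i\le2/Y^i\le6/(Y^i+g)\le4/g$. Combining \eqref{eq:one}--\eqref{eq:four}, we obtain
\[
\sum_{i\text{ regular}}(h^i-\lambda^iI^i)\ge\frac{\eps N}2-\frac{\eps N}{10}-\frac{\eps N}{10}-18\delta N\ge\frac{\eps N}5 .
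\]
In a regular round we also have $\min\{G^i,g\}\ge\frac g4\min\{\lambda^iG^i,1\}\ge\frac g4(h^i-\lambda^iI^i)$. Therefore
\begin{equation}\label{eq:gain}
\frac1N\sum_i\min\{G^i,g\}\ge\frac{\eps g}{20}.
\end{equation}

Now draw the $k:=\eps^{-2}$ random batches one at a time, and let $R_j$ be the union of the first $j$. Define
\[
X_j:=\min\{v(R_j\setminus P)-v(R_{j-1}\setminus P),\,g\}\cdot\one[v(R_{j-1}\setminus P)<2g].
\]
Then $\sum_jX_j\le3g$ always. Condition on $R_{j-1}$, and suppose that $v(R_{j-1}\setminus P)<2g$. If the next batch is $B_i$, then
\[
X_j\ge\min\{G^i,g\}-\sum_{e\in B_i\cap(R_{j-1}\setminus P)}\theta_e^iv_e .
\]
By \eqref{eq:gain} and Lemma~\ref{lem:updates}(b), the conditional expectation of $X_j$ is at least $\eps g/20-3\delta\cdot2g=\eps g/50$. Consequently
\[
3g\ge\sum_{j=1}^k\E[X_j]\ge k\cdot\frac{\eps g}{50}\cdot\Pr[v(R\setminus P)<2g],
\]
and the last probability is at most $150\eps$.
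\end{proof}

So far the requirements have played no role. We now use them, together with a containing routine with stretch $b$ and tolerance $\eta$. From here on $\eps:=1/\lceil4400/\eta\rceil$.

\begin{lemma}\label{lem:stage}
Given $s$, we can compute a batch of length at most $Ls$, where
\[
L=O\bigl(b+a\,\eta^{-2}\log(1/\eta)\bigr),
\]
with the following property. If some $s$-prefix $P$ satisfies groups of weight at least $1-\eta/4$, then with probability at least $1/80$ the batch satisfies groups of weight at least $1/80$.
\end{lemma}

\begin{proof}
Compute $B_1,\dots,B_N$ and $A$, and draw $R$ as in Lemma~\ref{lem:main}. Let $D:=A\cup R$ and $\Delta_S:=v_S(D)-K(S)+1$. Define a random set $T$ by choosing $S$ with probability $w_S$. If $\Delta_S\le0$, let $T$ be empty. Otherwise include each $e\in A$ independently with probability $\min\{1,\eta v_{S,e}/(4\Delta_S)\}$. Let $B$ be the answer of the containing routine for $s$ and $T$. Finally, let $R'$ be the union of $\lceil\xi^{-1}\ln(32/\eta)\rceil$ new independent random batches. We return $R\cup B\cup R'$, which has the stated length.

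By Lemma~\ref{lem:main} and Markov's inequality, with probability at least $1/2$ the groups with $v_S(R\setminus P)<2v_S(P\setminus A)$ weigh at most $1100\eps\le\eta/4$. Fix such an $R$. Then, apart from weight at most $\eta/2$, every group has both $v_S(P)\ge K(S)$ and $v_S(D\setminus P)\ge2v_S(P\setminus D)$. For such a group,
\[
\Delta_S>v_S(D)-v_S(P)=v_S(D\setminus P)-v_S(P\setminus D)\ge\tfrac12v_S(D\setminus P)\ge\tfrac12v_S(A\setminus P).
\]
In particular $\Delta_S\ge1$. Given that this group is chosen, $T\not\subseteq P$ has probability at most $\eta v_S(A\setminus P)/(4\Delta_S)\le\eta/2$. Hence $\Pr[T\subseteq P]\ge1-\eta$, and so $\Pr[T\subseteq B]\ge1/5$.

Call $S$ \emph{close} if $\Delta_S\ge1$ and $v_S(A\setminus B)\le16\Delta_S/\eta$. The groups with $\Delta_S\le0$ weigh at most $\eta/2\le1/16$. If the chosen group has $\Delta_S\ge1$ but is not close, then $T\subseteq B$ has probability at most $\exp(-\eta v_S(A\setminus B)/(4\Delta_S))\le\exp(-4)$. So the close groups weigh at least $1/5-1/16-\exp(-4)>1/10$.

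A heavy job is missing from $R'$ with probability at most $\eta/32$. For a close group, the expectation of $v_S(A\setminus(B\cup R'))$ is therefore at most $\Delta_S/2$. With probability at least $1/2$ this value is less than $\Delta_S$, and then
\[
v_S(R\cup B\cup R')\ge v_S(D)-v_S\bigl(A\setminus(B\cup R')\bigr)>K(S)-1 .
\]
Since values are integers, $S$ is satisfied. Altogether, the expected weight satisfied is at least $\frac12\cdot\frac1{10}\cdot\frac12=\frac1{40}$. This weight never exceeds $1$, so it is at least $1/80$ with probability at least $1/80$.
\end{proof}

It remains to put such batches in sequence, as is customary for latency objectives \cite{BCCPRS,HSSW}. For a schedule $\sigma$ and $1\le p<\infty$, write $\|\sigma\|_p:=(\sum_Sw_SC_S(\sigma)^p)^{1/p}$.

\begin{theorem}\label{thm:routines}
Consider an environment with concatenation. Suppose that it has a containing routine with stretch $b$ and tolerance $\eta\le1/8$, and a hitting routine with stretch $a$ and error $1/\lceil4400/\eta\rceil$. Then we can compute a schedule $\sigma$ such that, with high probability,
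\[
\|\sigma\|_p\le O\Bigl(p\,\eta^{-1/p}\bigl(b+a\,\eta^{-2}\log(1/\eta)\bigr)\Bigr)\cdot\|\sigma^*\|_p
\]
for all schedules $\sigma^*$ and all $p\ge1$. The running time and the number of calls are polynomial in the input size and $1/\eta$. For constant $\eta$, the factor is $O(p(a+b))$.
\end{theorem}

\begin{proof}
We proceed in stages. Let $W_j$ be the weight of the groups that remain at the start of stage $j$, so $W_1=1$. For $s=1,2,4,\dots$, apply Lemma~\ref{lem:stage} polynomially many times to the remaining groups, with their weights divided by $W_j$. Stop at the first batch that satisfies at least $1/80$ of the remaining weight, and remove the groups that it satisfies. With high probability, every stage stops no later than at the first $s$ for which the hypothesis of the lemma holds. This $s$ is at most twice the makespan of any fixed schedule, so polynomially many values of $s$ suffice. There are at most $|\SetS|$ stages. Let $\sigma$ be the concatenation of their batches.

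Fix $\sigma^*$. For $u>0$, let $\tau(u)$ be the least $t\ge0$ such that the groups with $C_S(\sigma^*)>t$ weigh at most $u$. The function $\tau$ is nonincreasing, and $\int_0^\infty\tau(u)^p\,du=\|\sigma^*\|_p^p$. In stage $j$, the hypothesis of Lemma~\ref{lem:stage} holds as soon as $s\ge\tau(\eta W_j/4)$, and this number is at least $1$. Hence the $j$th batch has length $\ell_j\le2L\,\tau(\eta W_j/4)$.

For $u\in(W_{j+1},W_j]$, let $F(u):=2(\ell_1+\dots+\ell_j)$. The groups removed in stage $j$ are satisfied by this time, so $\|\sigma\|_p^p\le\int_0^1F(u)^p\,du$. With $\gamma:=79/80$ we have $W_{j-i}\ge\gamma^{-i}u$ for $0\le i<j$, and thus
\[
F(u)\le4L\sum_{i\ge0}\tau\bigl(\eta\gamma^{-i}u/4\bigr).
\]
Minkowski's inequality and $\gamma^{1/p}\le1-1/(80p)$ now give
\[
\|\sigma\|_p\le4L\,(4/\eta)^{1/p}\sum_{i\ge0}\gamma^{i/p}\,\|\sigma^*\|_p\le320\,p\,(4/\eta)^{1/p}L\,\|\sigma^*\|_p.\qedhere
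\]
\end{proof}

\begin{theorem}\label{thm:main}
Consider an environment with concatenation in which the weighted OR problem has an $\alpha$-approximation algorithm and the weighted AND problem has a $\beta$-approximation algorithm. Then, for arbitrary values and requirements, a randomized algorithm computes a schedule $\sigma$ such that, with high probability,
\[
\|\sigma\|_p\le O\bigl(p\,\alpha\beta^3\log(2\alpha)\log^2(2\beta)\bigr)\cdot\|\sigma^*\|_p
\]
for all schedules $\sigma^*$ and all $p\ge1$. Its running time is polynomial in the input size, $\alpha$, and $\beta$. In particular, on any class of environments with concatenation, minimizing $\sum_Sw_SC_S$ has a randomized constant-factor approximation algorithm if and only if the weighted OR and AND problems both have one.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:filter} gives a containing routine with $b=8\beta$ and $\eta=1/(8\beta)$. Lemma~\ref{lem:hit} gives a hitting routine with the required error and $a=O(\alpha\log(2\alpha)\log(2\beta))$. Now apply Theorem~\ref{thm:routines}. The converse in the last sentence holds because both problems are special cases of the general one.
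\end{proof}

\section{Applications}\label{sec:appl}

We apply Theorem~\ref{thm:routines} to two environments. In both, the containing routine is a standard threshold rounding.

\begin{lemma}\label{lem:threshold}
Suppose that for each $s$ there is a polynomial-time solvable linear program whose projection onto variables $y\in[0,1]^U$ contains the incidence vectors of all $s$-prefixes. Suppose also that any feasible solution can be turned, in polynomial time, into a batch of length at most $bs$ containing $\{e:y_e\ge1/2\}$. Then there is a containing routine with stretch $b$ and tolerance $1/8$.
\end{lemma}

\begin{proof}
Sample sets $T_j$ as in Lemma~\ref{lem:filter}, with accuracy $1/20$. Add variables $z_j\in[0,1]$ with $z_j\le y_e$ for all $e\in T_j$, and maximize their average. If some $s$-prefix contains $T$ with probability at least $7/8$, the optimum exceeds $3/4$. Then at least half the samples have $z_j\ge1/2$, and these lie in $\{e:y_e\ge1/2\}$. The resulting batch contains $T$ with probability at least $1/2-1/20$.
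\end{proof}

In the first environment, each job has a nonempty list of \emph{modes} and must run without interruption in one of them. A mode $\mu$ has an integer release date $r_\mu\ge0$, an integer processing time $p_\mu\ge1$, and a nonempty set of at most $d$ machines that it occupies simultaneously. The case $d=1$ contains unrelated machines with release dates. The case $d=2$ contains open shops and non-preemptive transfers between the ports of a switch.

\begin{theorem}\label{thm:machines}
If every mode occupies at most $d$ machines, then minimizing $\sum_Sw_SC_S$ with arbitrary values and requirements has a randomized $O(d^2)$-approximation algorithm. In particular, there is a constant-factor algorithm for unrelated machines with release dates.
\end{theorem}

\begin{proof}
Given $s$, discard all modes with $r_\mu+p_\mu>s$. Suppose that we have chosen modes for some jobs so that every machine has load at most $\Lambda$. From time $s$ on, start a waiting job whenever all its machines are idle. Until a job is complete, one of its machines is busy. So we obtain a batch of length at most $s+d\Lambda$.

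For the containing routine, use variables $x_\mu\ge0$. Let $y_e\le1$ be their sum over the modes of $e$, and bound the fractional load of each machine by $s$. Keep the jobs with $y_e\ge1/2$ and divide their variables by $y_e$. The loads are now at most $2s$. We use the rounding theorem of Karp et al.\ \cite{KLRTVV}: if, in each column of a matrix $M$, the positive entries sum to at most $t$ and the negative entries to at least $-t$, where $t>0$, then each coordinate of a vector $x$ can be rounded up or down in polynomial time so that every coordinate of $Mx$ increases by less than $t$. Take $t=ds$, the load rows, and one row per job with entry $-t$ for each of its modes. Every job keeps at least one mode, and all loads are at most $(d+2)s$. Lemma~\ref{lem:threshold} therefore applies with $b=O(d^2)$.

For the hitting routine, sample with accuracy $\eps/3$, and let $f(B)$ be the fraction of samples that $B$ meets. Call a mode \emph{eligible} if its job has not been chosen and all its machines have load less than $s$. As long as there is an eligible mode, choose one with the largest increase in $f$ per unit of processing time. The final set $B$ has loads at most $2s$. Let $\Gamma_i$ be the total increase in $f$ due to the chosen modes that use machine $i$. Then $\sum_i\Gamma_i\le d\,f(B)$.

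Let $P$ be an $s$-prefix, and let $e\in P\setminus B$ have mode $\mu$ in the schedule of $P$. Assign $e$ to the first machine $i$ of $\mu$ whose load reached $s$, breaking ties arbitrarily. Mode $\mu$ was eligible whenever a mode using $i$ was chosen. By submodularity, $f(B\cup\{e\})-f(B)\le p_\mu\Gamma_i/s$. The processing times of the jobs assigned to $i$ sum to at most $s$. Hence $f(P)\le f(B)+\sum_i\Gamma_i\le(d+1)f(B)$.

Repeat this procedure on the samples not yet met, $\lceil(d+1)\ln(3/\eps)\rceil$ times in all. Each repetition closes at least a $1/(d+1)$ fraction of the remaining gap to $f(P)$, so the final gap is at most $\eps/3$. This is a hitting routine with error $\eps$. With $\eta=1/8$, the error $\eps$ is a constant and $a=O(d^2)$. Theorem~\ref{thm:routines} completes the proof.
\end{proof}

In the second environment, the jobs and a root are the points of a metric space with positive integer distances. A schedule is a walk from the root, and a job is complete when it is first visited. The OR problem is then the latency group Steiner problem.

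\begin{theorem}\label{thm:metric}
On any class of metrics on which the weighted OR problem has an $\alpha$-approximation algorithm, with $\alpha$ polynomially bounded, the problem with arbitrary values and requirements has a randomized $O(\alpha\log(2\alpha))$-approximation algorithm.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:threshold}, use nonnegative edge variables $x$ of total length at most $s$, such that every cut separating a job $e$ from the root has capacity at least $y_e$. Then $2x$ is feasible for the cut relaxation of the Steiner tree problem on the root and $\{e:y_e\ge1/2\}$. A tree of at most twice the value of this relaxation can be found in polynomial time \cite{GW}. Walking around it takes time at most $8s$, so $b=8$. Combine this with Lemma~\ref{lem:hit} and Theorem~\ref{thm:routines}.
\end{proof}

We do not know whether the guarantee of Theorem~\ref{thm:main} for $p=1$ can be improved to $O(\alpha+\beta)$ when only the two min-sum algorithms are given.

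\end{document}
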